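\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bO}{\bar\Omega}
\newcommand{\ew}{(e^{i\omega})}

\title{Near-ideal predictors and causal filters in closed form\\ for square summable signals with a spectrum gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short constructive proof of Dokuchaev's theorems on prediction and causal high-pass filtering of square summable discrete time signals with a spectrum gap around zero frequency. Prediction on the left half of the timeline, for real signals with a left-sided gap, is also covered. The transfer functions are required to be real polynomials of the Z-transform of the unit step. One finite formula produces them for both problems, and Bernoulli's inequality bounds its error. Neither the Stone--Weierstrass theorem nor Runge's theorem is used.
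\end{abstract}

{\bf Key words}: discrete time signals, spectrum gap, predictors, causal filters, explicit approximation.

\section{Introduction}

A square summable signal whose Z-transform vanishes on an arc of the unit circle is determined by its past. Turning this uniqueness into linear prediction formulas is a classical problem; see, e.g., \cite{B,V}. Dokuchaev \cite[Theorems 1 and 2]{D23} showed that, for a gap around zero frequency, real polynomials of $w(z)=(1-z^{-1})^{-1}$ suffice as transfer functions, both for prediction and for causal approximation of an ideal high-pass filter. In the time domain, these are linear combinations of iterated cumulative sums.

The proof in \cite{D23} verifies the hypotheses of the complex Stone--Weierstrass theorem, passes from continuous functions to $L_2$, and then makes the coefficients real by a parity argument. For predictors only, \cite[Section 6]{D23} gives a second construction with two successive limits: $z$ is approximated by $z(1-\exp(\nu/(1-z)))$ as $\nu\to-\infty$, and then the exponential series is truncated. Borichev, Sodin and Weiss \cite[Lemmas 1 and 3]{BSW} obtain predictors of a different form, using finitely many past samples, from powers of a polynomial supplied by Runge's theorem.

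The present paper proves both theorems of \cite{D23} from one observation. Let $u$ be a real multiple of $w(1-w)$. Then $u$, $zu$ and $z^{-1}u$ are all real quadratic polynomials of $w$. Therefore, for any real two-sided filter $F(z)=\sum_{|k|\le m}c_kz^k$, the product
\[
F\cdot\bigl(1-(1-u)^n\bigr)^m
\]
is exactly a real polynomial of $w$. With a suitable scaling, $0<u\le1$ outside the gap, so the second factor tends to $1$ there as $n\to\infty$. Taking $F=z^T$ gives the predictors, and taking for $F$ a partial Fourier sum of the ideal filter gives the causal filters. The coefficients are real from the start, and explicit error bounds come with the construction. Causality follows from a telescoping sum, which replaces the kernel truncation argument of \cite[Section 4]{D23}. The only fact needed from Fourier analysis is that the Z-transform is unitary.

Several ingredients are borrowed. Cancelling a non-causal pole by a factor close to $1$ on the spectrum is the method of \cite{D12b}, where the factor is built from an exponential. The product $w(1-w)$ occurs in the concluding remarks of \cite{D23}, in connection with Stone's theorem. Raising a one-step predictor to the power $T$, the Cauchy--Schwarz estimate of the output error, and the reflection of one-sided signals are also from \cite{D23}. The expression $1-(1-u)^n$ comes from the usual Neumann series for $1/u$. Our contribution is to combine these into one finite formula that serves both problems.

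Section \ref{secDef} contains the definitions, and Section \ref{secM} states the results. Section \ref{secR} describes the operators in the time domain and shows that they are causal. The remaining proofs are in Section \ref{secP}, and Section \ref{secC} adds some remarks.

\section{Problem setting}\label{secDef}

\subsection*{Some notations}

Signals are functions $x:\ZZ\to\mathbf{C}$, and $\TT$ is the unit circle. For a function $f$ on $\TT$ and $\bO\in(0,\pi)$, put $I_{\bO}:=[-\pi,-\bO]\cup[\bO,\pi]$ and
\[
\|f\|^2:=\frac1{2\pi}\int_{-\pi}^{\pi}|f\ew|^2d\omega,\qquad
\|f\|_{\bO}^2:=\frac1{2\pi}\int_{I_{\bO}}|f\ew|^2d\omega .
\]
The Z-transform $X=\Z x$ and its inverse are given by
\[
X(z)=\sum_{t\in\ZZ}x(t)z^{-t},\qquad
x(t)=\frac1{2\pi}\int_{-\pi}^{\pi}X\ew e^{i\omega t}d\omega .
\]
The map $\Z:\ell_2\to L_2(\TT)$ is unitary; in particular, Parseval's identity $\|X\|=\|x\|_{\ell_2}$ holds. Trigonometric series are understood in $L_2$, and equalities involving them hold almost everywhere.

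\subsection*{Some definitions}

The setting is that of \cite{D23}. For $\X\subset\ell_2$, with the $\ell_2$-norm, let $\PP(\X)$ be the set of continuous causal maps $p:\X\to\ell_\infty$. Here \emph{causal} means that, for each $\theta\in\ZZ$, inputs that agree at all times $t\le\theta$ have outputs that agree at all times $t\le\theta$.

\begin{definition}\label{defP}
Let $T\ge1$ be an integer and $\tau\in\{-1,0,+\infty\}$. The class $\X$ is predictable with horizon $T$ up to time $\tau$ if there are $p_n\in\PP(\X)$ such that, for every $x\in\X$,
\[
\sup_{t\le\tau-T}|x(t+T)-(p_nx)(t)|\to0\quad\text{as } n\to\infty .
\]
The predictability is uniform if this convergence is uniform in $x\in\X$.
\end{definition}

For $\Omega\in(0,\pi)$, the ideal high-pass filter has the transfer function $\Phi_\Omega\ew$ equal to $1$ for $\omega\in I_\Omega$ and to $0$ for $|\omega|<\Omega$. Its output is $\widetilde x:=\Z^{-1}(\Phi_\Omega X)$.

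\begin{definition}\label{defF}
The class $\X$ allows causal high-pass filtering with the suppression interval $(-\Omega,\Omega)$ if there are $p_n\in\PP(\X)$ such that, for every $x\in\X$,
\[
\sup_{t\in\ZZ}|\widetilde x(t)-(p_nx)(t)|\to0\quad\text{as } n\to\infty .
\]
The filtering is uniform if this convergence is uniform in $x\in\X$.
\end{definition}

(In \cite[Definition 2(i)]{D23}, the target $\widetilde x(t)$ is misprinted as $x(t+T)$.)

\section{The main result}\label{secM}

Let $w(z):=(1-z^{-1})^{-1}$. Let $\Psi_d$ be the set of rational functions $\sum_{k=0}^da_kw^k$ with real $a_k$, and let $\Psi:=\bigcup_d\Psi_d$. For $\bO\in(0,\pi)$ and an integer $n\ge1$, put
\begin{equation}\label{V}
\kappa:=2-2\cos\bO,\qquad u:=\kappa\,w(1-w),\qquad V_{n,\bO}:=1-(1-u)^n .
\end{equation}

\begin{lemma}\label{lem}
Let $m\ge1$, and let $F(z)=\sum_{|k|\le m}c_kz^k$ with real $c_k$. Then $\psi:=FV_{n,\bO}^m$ belongs to $\Psi_{2mn}$, and
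\[
|F\ew-\psi\ew|\le m\cos^{2n}(\bO/2)\,|F\ew|,\qquad\omega\in I_{\bO}.
\]
\end{lemma}

Let $\X(\bO)=\X(+\infty,\bO)$ be the space of all $x\in\ell_2$ with $X\ew=0$ for $|\omega|<\bO$. The classes with a left-sided gap, $\X(0,\bO)$ and $\X(-1,\bO)$, consist of all real $x\in\ell_2$ such that, respectively,
\begin{equation}\label{left}
x(0)+2\sum_{t<0}x(t)\cos(\omega t)=0
\qquad\text{or}\qquad
\sum_{t<0}x(t)\sin(\omega t)=0
\qquad\text{for } |\omega|<\bO .
\end{equation}
For $\psi\in\Psi$ and $x\in\X(\bO)$, put $p_\psi x:=\Z^{-1}(\psi X)$. On $\X(\tau,\bO)$, the operator with the transfer function $\psi$ is $p_\psi R_\tau$, where
\[
R_{+\infty}x:=x,\qquad (R_0x)(t):=x(-|t|),\qquad (R_{-1}x)(t):=-\operatorname{sign}(t)\,x(-|t|),
\]
and $\operatorname{sign}(0)=0$. Section \ref{secR} shows that these operators are well defined, and that the reflection $R_\tau$ has no effect on the output at times $t\le\tau$.

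\begin{theorem}\label{ThP}
Let $\Omega\in(0,\pi)$, $\tau\in\{-1,0,+\infty\}$, and let $T\ge1$ be an integer. For every $\psi\in\Psi$, we have $p_\psi R_\tau\in\PP(\X(\tau,\Omega))$ and
\begin{equation}\label{P1}
\sup_{t\le\tau-T}|x(t+T)-(p_\psi R_\tau x)(t)|\le\sqrt2\,\|z^T-\psi\|_\Omega\,\|x\|_{\ell_2},\qquad x\in\X(\tau,\Omega).
\end{equation}
The functions $\psi_n:=z^TV_{n,\Omega}^T$ belong to $\Psi_{2nT}$ and satisfy
\begin{equation}\label{P2}
\|z^T-\psi_n\|_\Omega\le\sup_{\omega\in I_\Omega}|e^{i\omega T}-\psi_n\ew|\le T\cos^{2n}(\Omega/2).
\end{equation}
Thus the predictors $p_{\psi_n}R_\tau$ make $\X(\tau,\Omega)$ predictable with horizon $T$ up to time $\tau$, uniformly on its subset $\|x\|_{\ell_2}\le1$.
\end{theorem}

\begin{theorem}\label{ThF}
Let $0<\Omega_0<\Omega<\pi$. For every $\psi\in\Psi$, we have $p_\psi\in\PP(\X(\Omega_0))$ and
\begin{equation}\label{F1}
\sup_{t\in\ZZ}|\widetilde x(t)-(p_\psi x)(t)|\le\|\Phi_\Omega-\psi\|_{\Omega_0}\,\|x\|_{\ell_2},\qquad x\in\X(\Omega_0).
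\end{equation}
Let
\[
F_n(z):=1-\frac\Omega\pi-\sum_{k=1}^n\frac{\sin(k\Omega)}{\pi k}\,(z^k+z^{-k}).
\]
The functions $\psi_n:=F_nV_{n,\Omega_0}^n$ belong to $\Psi_{2n^2}$ and satisfy
\begin{equation}\label{F2}
\|\Phi_\Omega-\psi_n\|_{\Omega_0}\le\frac{\sqrt2}{\pi\sqrt n}+n\cos^{2n}(\Omega_0/2).
\end{equation}
Thus the filters $p_{\psi_n}$ provide causal high-pass filtering of $\X(\Omega_0)$ with the suppression interval $(-\Omega,\Omega)$, uniformly on its subset $\|x\|_{\ell_2}\le1$.
\end{theorem}

These statements contain Theorems 1 and 2 of \cite{D23}. Three points help with the comparison.
\begin{itemize}
\item Estimates (\ref{P1}) and (\ref{F1}) hold for all $\psi\in\Psi$. So any sufficiently accurate approximation can be used, as asserted in \cite{D23}, and not only ours.
\item The accuracy condition in \cite[Lemma 1]{D23} is stated with the supremum norm on $I_{\bO}$, but it is applied there with the $L_2$-norm. Estimates (\ref{P1}) and (\ref{F1}) cover both readings, since the supremum dominates $\|\cdot\|_{\bO}$. For predictors, (\ref{P2}) gives uniform approximation. For filters, the $L_2$ reading is the appropriate one: $\Phi_\Omega$ jumps inside $I_{\Omega_0}$, so its uniform distance there from any continuous function is at least $1/2$.
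\item The sets $\Psi_d$ increase with $d$. Starting with zeros and repeating terms therefore turns $\{\psi_n\}$ into a sequence whose $d$th term lies in $\Psi_d$, which is the indexing of \cite{D23}.
\end{itemize}

\section{Representation of the operators in the time domain}\label{secR}

Since $w\ew$ is bounded on $I_{\bO}$, the operator $h:=p_w$ maps $\X(\bO)$ boundedly into itself. If $y=hx$, then $(1-z^{-1})\Z y=X$, that is, $y(t)-y(t-1)=x(t)$. Also, $y(t)\to0$ as $t\to-\infty$, because $y\in\ell_2$. Telescoping gives
\[
(hx)(t)=\sum_{s=-\infty}^{t}x(s).
\]
Hence, for $\psi=\sum_ka_kw^k\in\Psi$, the operator $p_\psi=\sum_ka_kh^k$ is bounded and causal on $\X(\bO)$, and it maps real signals to real signals.

Now let $\tau\in\{0,-1\}$ and $x\in\X(\tau,\bO)$. The Z-transform of $R_0x$ is the first expression in (\ref{left}), and that of $R_{-1}x$ is $-2i$ times the second. Together with the definition of $R_\tau$, this gives
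\begin{equation}\label{R}
R_\tau x\in\X(\bO),\qquad \|R_\tau x\|_{\ell_2}\le\sqrt2\,\|x\|_{\ell_2},\qquad (R_\tau x)(t)=x(t)\quad\text{for } t\le\tau .
\end{equation}
For $\tau=+\infty$, (\ref{R}) is trivial. The linear map $R_\tau$ is causal, since $-|t|\le t$. Therefore $p_\psi R_\tau$ maps $\X(\tau,\bO)$ boundedly into $\ell_2$ and belongs to $\PP(\X(\tau,\bO))$. At times $t\le\tau$, its output is the same combination of iterated sums applied to $x$ itself.

\section{Proofs}\label{secP}

{\em Proof of Lemma \ref{lem}}. Write $V=V_{n,\bO}$. Since $1-w=-w/z$, the three functions
\[
u=\kappa w(1-w),\qquad zu=-\kappa w^2,\qquad z^{-1}u=-\kappa(1-w)^2
\]
belong to $\Psi_2$. As $V=u\sum_{j=0}^{n-1}(1-u)^j$, the functions $V$, $zV$ and $z^{-1}V$ belong to $\Psi_{2n}$. For $|k|\le m$, the function $z^kV^m$ is a product of $m$ such factors. Hence $FV^m\in\Psi_{2mn}$.

For $z=e^{i\omega}$ with $\omega\in I_{\bO}$, we have
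\begin{equation}\label{u}
u=\frac{\kappa}{2-z-z^{-1}}=\frac{\sin^2(\bO/2)}{\sin^2(\omega/2)},
\end{equation}
so $0\le1-u\le\cos^2(\bO/2)$. Bernoulli's inequality $(1-s)^m\ge1-ms$, with $s=(1-u)^n$, gives
\[
0\le1-V^m\le m\cos^{2n}(\bO/2).
\]
It remains to multiply by $|F|$. $\Box$

\medskip
\noindent{\em Proof of Theorems \ref{ThP}--\ref{ThF}}. Continuity and causality were shown in Section \ref{secR}. For $\zeta\in L_\infty(\TT)$, $\psi\in\Psi$, $x\in\X(\bO)$ and $t\in\ZZ$, the inversion formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
|\Z^{-1}(\zeta X)(t)-(p_\psi x)(t)|\le\frac1{2\pi}\int_{I_{\bO}}|\zeta-\psi|\,|X|\,d\omega\le\|\zeta-\psi\|_{\bO}\,\|x\|_{\ell_2}.
\end{equation}

For Theorem \ref{ThP}, take $\bO=\Omega$ and $\zeta=z^T$, the transfer function of the shift by $T$. Applying (\ref{CS}) to $R_\tau x$ and using (\ref{R}), we obtain (\ref{P1}). Lemma \ref{lem} with $F=z^T$ and $m=T$ gives $\psi_n\in\Psi_{2nT}$ and (\ref{P2}).

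For Theorem \ref{ThF}, take $\bO=\Omega_0$ and $\zeta=\Phi_\Omega$. Then (\ref{CS}) is (\ref{F1}). The Fourier coefficient $\frac1{2\pi}\int_{I_\Omega}e^{-ik\omega}d\omega$ of $\Phi_\Omega$ equals $1-\Omega/\pi$ for $k=0$ and $-\sin(k\Omega)/(\pi k)$ otherwise. So $F_n$ is the $n$th partial Fourier sum of $\Phi_\Omega$, and Parseval's identity gives
\[
\|F_n\|\le1,\qquad\|\Phi_\Omega-F_n\|^2\le\frac2{\pi^2}\sum_{k>n}\frac1{k^2}\le\frac{2}{\pi^2n}.
\]
Lemma \ref{lem} with $F=F_n$ and $m=n$ gives $\psi_n\in\Psi_{2n^2}$ and $\|F_n-\psi_n\|_{\Omega_0}\le n\cos^{2n}(\Omega_0/2)$. The triangle inequality yields (\ref{F2}).

The right-hand sides of (\ref{P2}) and (\ref{F2}) tend to zero and do not depend on $x$. This proves the last assertion of each theorem. $\Box$

\section{Concluding remarks}\label{secC}

\begin{enumerate}
\item The same formula applies to any $H\in L_2(\TT)$ with real Fourier coefficients. If $H_n$ is its $n$th partial Fourier sum, then $H_nV_{n,\bO}^n\in\Psi$ and
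\[
\|H-H_nV_{n,\bO}^n\|_{\bO}\le\|H-H_n\|+n\cos^{2n}(\bO/2)\,\|H\|\to0 .
\]

\item Even the Fourier expansion of $\Phi_\Omega$ can be avoided, at the price of a much larger degree, by using Kuhn's step polynomials \cite{K}. Take $u$ from (\ref{V}) with $\bO=\Omega$. Formula (\ref{u}) holds for all $0<|\omega|\le\pi$, so there is an integer $M$ with $0<u\le M$ on $I_{\Omega_0}$. On this set, $\varphi_n:=(1-(u/M)^n)^{M^n}\in\Psi$ satisfies
\[
\max(0,1-u^n)\le\varphi_n\le\exp(-u^n).
\]
Since $u<1$ for $|\omega|>\Omega$ and $u>1$ for $|\omega|<\Omega$, dominated convergence gives $\|\Phi_\Omega-\varphi_n\|_{\Omega_0}\to0$.

\item As in \cite[Section 4]{D23}, the inputs were equipped with the $\ell_2$-norm. The operators are continuous for the $\ell_\infty$-norm as well. Indeed, $w\ew$ agrees on $I_{\bO}$ with a smooth periodic function, so $h$ acts on $\X(\bO)$ as a convolution with an $\ell_1$ sequence. The maps $R_\tau$ do not increase the $\ell_\infty$-norm.

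\item Like the operators in \cite{D23}, ours use the whole past of the signal, and their transfer functions have a pole at $z=1$. No robustness to noise inside the gap is claimed.
\end{enumerate}

\end{document}
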